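# A Short Proof of Corrected Regret Bounds for Pareto-Front Batch Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta et al. (2018) choose batches for Bayesian optimisation from the Pareto front of the posterior mean and standard deviation, and state two regret bounds for every horizon. We show that their theorem is false as stated, so it has no proof at full strength. We then give a short, self-contained proof of a corrected theorem for the same algorithm under the same assumptions. The corrected bounds hold at every horizon and carry one extra additive term. They imply both published inequalities, with the published constants, at all horizons beyond a deterministic threshold. The proof handles batching through one elementary inequality and needs no scalarisation or counting of exceptional rounds.

## 1 Introduction

Bayesian optimisation searches for the maximum of a costly function by letting a Gaussian process (GP) model decide where to evaluate next. The GP-UCB rule of Srinivas et al. (2012) maximises a weighted sum of the posterior mean and standard deviation. Its analysis bounds regret by posterior uncertainty, and posterior uncertainty by information gain.

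When several evaluations can run at once, a whole batch must be chosen before any of its outcomes is known. Contal et al. (2013) and Desautels et al. (2014) update the posterior variance after selecting each point. Gupta et al. (2018) instead keep the posterior fixed and draw the batch from the mean–deviation Pareto front. Their Theorem 1 claims that batch regret improves by the square root of the harmonic mean of the batch sizes. Their proof outline attaches a scalarisation constant to each point, orders these constants in two lemmas, and then adapts the arguments of Contal et al. and Srinivas et al. We have not consulted their supplementary proof. Our counterexamples concern the statement itself.

Other work pays for batching with an additive "burn-in" term. Desautels et al. (2014) obtain one using an initial exploration phase, and Chan et al. (2021) obtain one for parallel contextual bandits. The closest result to ours is by Takeno and Iwazaki (2026), who study batched Thompson sampling and also allow asynchronous feedback. They split the evaluations at a variance threshold, and combine a counting lemma with a comparison of posterior variances. Zhu et al. (2026) similarly separate a noise-dependent leading term from a burn-in term in sequential linear bandits. Petriconi et al. (2026) also bound the trace of a batch covariance matrix by information gain. The additive form of our bounds is therefore not new, although we know of no earlier correction of the theorem of Gupta et al.

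Our contributions are:

- Corrected bounds on batch and total regret at all horizons (Theorem 1). A single inequality, (8) below, replaces both the ordering lemmas and the threshold-and-count argument.
- Recovery of the exact published inequalities after a burn-in, or without that burn-in if the pruning step is changed (Corollary 2).
- Counterexamples to both published inequalities, on finite and on continuous domains (Propositions 3 and 4). The first shows that our burn-in has the right dependence on batch size up to logarithmic factors.

## 2 Problem Statement and Background

Let $f\sim\mathrm{GP}(0,k)$ on $\mathbb X$, with $k(x,x)\le1$, and let $x^*$ maximise $f$. As in Gupta et al. (2018), there are two cases.

- *Finite case:* $\mathbb X$ is finite.
- *Continuous case:* $\mathbb X\subset[0,r]^d$ is compact and convex, $f$ is differentiable, and $\Pr\{\sup_x|\partial f/\partial x_j|>\Lambda\}\le ae^{-(\Lambda/b)^2}$ for all $j$ and all $\Lambda>0$.

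Observations carry independent $\mathcal N(0,\nu^2)$ noise with $\nu>0$. The initial data $\mathcal D_0$, possibly empty, are observed at fixed inputs.

### 2.1 Bayesian Optimisation

Write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation given the data $\mathcal D_t$ available after round $t$. Fix $\delta\in(0,1)$ and set

$$\beta_t=2\log\frac{\eta_t\pi_t}{\delta},\qquad \pi_t=\frac{\pi^2t^2}{6},\qquad \eta_t=\begin{cases}|\mathbb X|&\text{finite case,}\\ 4q_t^{2d}&\text{continuous case,}\end{cases}$$

where $q_t=t^2dr\Lambda$ and, from now on, $\Lambda=b\sqrt{\log(2da/\delta)}$. These are the parameters of Gupta et al. For their algorithm to be defined, $\Lambda$ must be real and $\beta_1\ge0$. The sequence $\beta_t$ is increasing, and $\sum_t1/\pi_t=1$. The confidence bounds are

$$U_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1},\qquad L_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}.$$

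The maximum information gain is

$$\gamma_N=\sup_{x_1,\dots,x_N\in\mathbb X}\tfrac12\log\det(\mathbf I+\nu^{-2}\mathbf K),\qquad \mathbf K=[k(x_i,x_j)].$$

### 2.2 Batch Bayesian Optimisation

Round $t$ evaluates a batch $\mathcal X_t=(x_t^1,\dots,x_t^{n_t})$. At horizon $T$, put

$$N=\sum_{t\le T}n_t,\qquad N_\infty=\max_{t\le T}n_t,\qquad \frac{T}{H_T}=\sum_{t\le T}\frac1{n_t}.$$

Thus $H_T$ is the harmonic mean of the batch sizes. Gupta et al. write $A_TT$ for $N$.

### 2.3 Regret

Let $r_t^i=f(x^*)-f(x_t^i)$. The batch and total cumulative regrets are

$$R_T^n=\sum_{t\le T}\min_i r_t^i,\qquad R_{Tn}=\sum_{t\le T}\sum_{i\le n_t}r_t^i.$$

## 3 Multi-Recommendation via the Pareto Front

### 3.1 Generating and Pruning the Batch

Given a budget $M$, Algorithm 2 of Gupta et al. (2018) forms each batch as follows.

1. Choose a maximiser $x_t^{\mathrm u}$ of $U_t$.
2. Find the points that are Pareto-optimal for maximising $(\mu_{t-1},\sigma_{t-1})$ over the region $\mathbb X_t^+$ defined by
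$$\sigma_{t-1}(x)\ge\sigma_{t-1}(x_t^{\mathrm u}),\qquad \mu_{t-1}(x)+2\sqrt{\beta_{t+1}}\,\sigma_{t-1}(x)\ge\max_{\mathbb X}L_t.\tag{1}$$
3. If there are more than $M-1$ such points, keep $M-1$ of them at random. Evaluate the retained points together with $x_t^{\mathrm u}$.

The point $x_t^{\mathrm u}$ itself satisfies (1), since $U_t(x_t^{\mathrm u})\ge\max L_t$. Our upper bounds hold for any batch that contains $x_t^{\mathrm u}$, satisfies (1), and is chosen using past data and independent randomness.

### 3.2 The Published Claim

Let $C_2=0$ in the finite case and $C_2=\pi^2/6$ in the continuous case. Define

$$\bar\nu=\big(\log(1+\nu^{-2})\big)^{-1/2},$$

and note that $\bar\nu>\nu$. The constants of Gupta et al. are $C_1=8\bar\nu^2$ and $C_3=72\bar\nu^2$. Their Theorem 1 therefore asserts that, for every $T$, with probability at least $1-\delta$,

$$\begin{aligned}R_T^n&\le2\sqrt{\beta_T}\;\bar\nu\sqrt{2\gamma_NT/H_T}+C_2,\\ R_{Tn}&\le6\sqrt{\beta_T}\;\bar\nu\sqrt{2\gamma_NN}+N_\infty C_2.\end{aligned}\tag{2}$$

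## 4 Performance Bounds

The corrected theorem replaces $\bar\nu$ by $\nu$ and adds a term linear in $\gamma_N$.

**Theorem 1** *Let $\kappa_T=3\sqrt{\beta_T}+2\sqrt{\beta_{T+1}}$. In both cases of Section 2, with probability at least $1-\delta$, the algorithm satisfies, simultaneously for all $T\ge1$,*

$$\begin{aligned}R_T^n&\le2\sqrt{\beta_T}\Big(\nu\sqrt{2\gamma_NT/H_T}+\gamma_N\Big)+C_2,\\ R_{Tn}&\le\kappa_T\Big(\nu\sqrt{2\gamma_NN}+N_\infty\gamma_N\Big)+N_\infty C_2.\end{aligned}\tag{3}$$

The discretisation, union bound and information chain rule below follow Srinivas et al. (2012). The use of $\max L_t$ to control exploratory points comes from Contal et al. (2013), and the variance condition in (1) from Gupta et al. (2018).

**Proof:** Let $\Sigma_t$ be the posterior covariance matrix of $f$ on $\mathcal X_t$ given $\mathcal D_{t-1}$. Define

$$s_t=\sqrt{\operatorname{tr}\Sigma_t/n_t},\qquad g_t=\tfrac12\log\det(\mathbf I+\nu^{-2}\Sigma_t).$$

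By (1), Cauchy–Schwarz and $k(x,x)\le1$,

$$\sigma_{t-1}(x_t^{\mathrm u})\le\frac1{n_t}\sum_i\sigma_{t-1}(x_t^i)\le s_t\le1.\tag{4}$$

Put $\varepsilon_t=0$ in the finite case and $\varepsilon_t=t^{-2}$ otherwise, so that $\sum_t\varepsilon_t=C_2$.

*Step 1: bounding regret by $s_t$.* We show that, with probability at least $1-\delta$, for all $t$,

$$\min_ir_t^i\le2\sqrt{\beta_t}\,s_t+\varepsilon_t,\qquad \frac1{n_t}\sum_ir_t^i\le\kappa_ts_t+\varepsilon_t.\tag{5}$$

First choose deterministic finite sets $G_t\subset\mathbb X$ with $f(x^*)\le\max_{G_t}f+\varepsilon_t$. In the finite case take $G_t=\mathbb X$. We may assume $|\mathbb X|\ge2$, since otherwise there is no regret.

In the continuous case, $f$ is $\sqrt d\Lambda$-Lipschitz outside an event of probability at most $dae^{-(\Lambda/b)^2}=\delta/2$. If $q_t<1$, every regret is then at most $dr\Lambda<t^{-2}$, so (5) holds and we set round $t$ aside. If $q_t\ge1$, divide $[0,r]^d$ into $\lfloor q_t\rfloor^d$ equal cubes, and let $G_t$ consist of the Euclidean projections of their centres onto $\mathbb X$. Projection is non-expansive, so $x^*$ is within $\sqrt d\,r/(2\lfloor q_t\rfloor)\le\sqrt d\,r/q_t$ of $G_t$. The loss in $f$ is at most $dr\Lambda/q_t=t^{-2}$, as required.

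For each remaining round, consider the $|G_t|+2$ inequalities

$$f(z)\le U_t(z)\ \ (z\in G_t),\qquad f(x_t^{\mathrm u})\ge L_t(x_t^{\mathrm u}),\qquad \sum_if(x_t^i)\ge\sum_iL_t(x_t^i).\tag{6}$$

Given the past and the chosen batch, each concerns one Gaussian variable. In the last, that variable has standard deviation at most $\sum_i\sigma_{t-1}(x_t^i)$. Each inequality therefore fails with probability at most

$$\Pr\{\mathcal N(0,1)>\sqrt{\beta_t}\}\le\tfrac12e^{-\beta_t/2}=\frac{\delta}{2\eta_t\pi_t}.$$

The ratio $(|G_t|+2)/(2\eta_t)$ is at most $1$ in the finite case and at most $3/8$ in the continuous case. Summing over $t$, and including the Lipschitz event where needed, gives total failure probability at most $\delta$.

Outside these failures, the choice of $x_t^{\mathrm u}$ and (4) give

$$f(x^*)\le U_t(x_t^{\mathrm u})+\varepsilon_t\le L_t(x_t^{\mathrm u})+2\sqrt{\beta_t}\,s_t+\varepsilon_t.\tag{7}$$

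Since $L_t(x_t^{\mathrm u})\le f(x_t^{\mathrm u})$, this proves the first half of (5). By (1), every $i$ satisfies

$$L_t(x_t^{\mathrm u})\le L_t(x_t^i)+\big(\sqrt{\beta_t}+2\sqrt{\beta_{t+1}}\big)\sigma_{t-1}(x_t^i).$$

Average over $i$, apply (4) and the last inequality of (6), and substitute into (7). This proves the second half.

*Step 2: bounding $s_t$ by $g_t$.* Every batch satisfies

$$\boxed{\,s_t\le\nu\sqrt{2g_t/n_t}+g_t.\,}\tag{8}$$

Indeed, let $\lambda_j\ge0$ be the eigenvalues of $\nu^{-2}\Sigma_t$, with sum $u=n_ts_t^2/\nu^2$. Then

$$2g_t=\log\prod_j(1+\lambda_j)\ge\log(1+u)\ge\frac{2u}{2+u}.$$

The last inequality follows by integrating $1/(1+u)\ge4/(2+u)^2$. Rearranging and using $s_t\le1$,

$$s_t^2\le2\nu^2g_t/n_t+g_ts_t^2\le2\nu^2g_t/n_t+g_ts_t.$$

Hence either $s_t\le g_t$, or $(s_t-g_t)^2\le s_t(s_t-g_t)\le2\nu^2g_t/n_t$. Both give (8).

*Step 3: summing.* Let $\mathbf K$ and $\mathbf K^0$ be the prior kernel and the posterior kernel given $\mathcal D_0$, evaluated on all $N$ selected points. Then $\mathbf K^0\preceq\mathbf K$. Gaussian conditioning is a Schur complement, so block elimination of $\mathbf I+\nu^{-2}\mathbf K^0$, one batch at a time, has pivots $\mathbf I+\nu^{-2}\Sigma_t$. Thus every realisation satisfies

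$$\sum_{t\le T}g_t=\tfrac12\log\det(\mathbf I+\nu^{-2}\mathbf K^0)\le\gamma_N.$$

Sum (8) with weights $1$ and with weights $n_t$. Cauchy–Schwarz gives

$$\sum_{t\le T}s_t\le\nu\sqrt{2\gamma_NT/H_T}+\gamma_N,\qquad \sum_{t\le T}n_ts_t\le\nu\sqrt{2\gamma_NN}+N_\infty\gamma_N.$$

Since $\beta_t$ and $\kappa_t$ increase, summing (5) now yields (3). □

The gap between $\nu$ and $\bar\nu$ eventually absorbs the additive terms, which recovers the published constants.

**Corollary 2** *With probability at least $1-\delta$, both inequalities (2) hold at every $T\ge2$ for which either*

*(a) $N\ge N_\infty^2\gamma_N\big/\big(2(\bar\nu-\nu)^2\big)$, or*

*(b) $\Sigma_t\preceq\mathbf I$ for all $t\le T$.*

*Moreover, there is a deterministic $T_0=T_0(\mathbb X,k,\nu,M)$ such that (a) holds for all $T\ge T_0$.*

**Proof:** Work on the event (5). We have $\beta_T=\beta_1+p\log T$, with $p=4$ in the finite case and $p=4+8d$ otherwise. For $T\ge2$, the inequality $T+1\le T^2$ gives $\beta_{T+1}\le2\beta_T$, so $\kappa_T\le6\sqrt{\beta_T}$.

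Under (a), $N_\infty\gamma_N\le(\bar\nu-\nu)\sqrt{2\gamma_NN}$. Since $T/H_T\ge N/N_\infty^2$, also $\gamma_N\le(\bar\nu-\nu)\sqrt{2\gamma_NT/H_T}$. Substituting into (3) gives (2).

Under (b), concavity gives $\lambda\le\bar\nu^2\log(1+\lambda/\nu^2)$ for each eigenvalue $\lambda\in[0,1]$ of $\Sigma_t$. Summing gives $s_t\le\bar\nu\sqrt{2g_t/n_t}$. Using this in place of (8) in Step 3 gives (2).

For the last claim it suffices to show $\gamma_N=o(N)$, because $N\ge T$ and $N_\infty\le M$. Given $\epsilon>0$, choose a finite $S\subset\mathbb X$ with $\operatorname{Var}(f(x)\mid f|_S)\le\epsilon$ for all $x$. In the finite case take $S=\mathbb X$. In the continuous case a fine net works, since the Lipschitz constant of $f$ has finite second moment.

Conditioning on $f|_S$ splits any $N\times N$ kernel matrix into positive semidefinite parts $\mathbf A+\mathbf B$, with $\operatorname{rank}\mathbf A\le|S|$, $\operatorname{tr}\mathbf A\le N$ and $\operatorname{tr}\mathbf B\le N\epsilon$. By concavity of $\log\det$,

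$$\log\det(\mathbf I+\nu^{-2}\mathbf K)\le\log\det(\mathbf I+\nu^{-2}\mathbf A)+\nu^{-2}\operatorname{tr}\mathbf B\le|S|\log(1+N/\nu^2)+N\epsilon/\nu^2.$$

Divide by $N$, let $N\to\infty$, and then let $\epsilon\to0$. □

Condition (b) can be enforced during pruning, by discarding Pareto points until $\Sigma_t\preceq\mathbf I$. The singleton $\{x_t^{\mathrm u}\}$ always qualifies. This resembles the adaptive batching rules of Desautels et al. (2014) and Calandriello et al. (2020).

The restriction $T\ge2$ was used only to obtain $\kappa_T\le6\sqrt{\beta_T}$, which concerns total regret alone. That inequality also holds at $T=1$ if $\beta_2\le9\beta_1/4$. This is so for every finite domain with at least two points, and for continuous domains with $q_1\ge4$. In those cases the algorithm with modified pruning satisfies (2) at every horizon.

## 5 Counterexamples

A batch of $n$ perfectly correlated points of unit variance has total variance $n$, but yields only $\frac12\log(1+n/\nu^2)$ information. Pareto optimality does not exclude such batches.

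### A Finite Domain

**Proposition 3** *Fix $\nu>0$ and $\delta,\theta\in(0,1)$. For every sufficiently large $M$ there is a finite instance on which, with probability at least $\theta$, both inequalities (2) fail at every $T\le M/\log^3M$.*

**Proof:** Take $\mathbb X=\{1,\dots,J\}\times\{1,\dots,M\}$ and $\mathcal D_0=\emptyset$. Let $f(j,i)=Z_j$, where the $Z_j\sim\mathcal N\big(0,\frac12(1+1/j)\big)$ are independent. The gap $\Delta=\max_jZ_j-Z_1$ tends to infinity in probability as $J\to\infty$. Fix $J$, independently of $M$, so that $\Pr\{\Delta\ge1\}\ge\theta$.

The posterior mean and variance are always constant on each group $\{j\}\times\{1,\dots,M\}$. Since $\beta_t>0$, the Pareto set contains the whole group of $x_t^{\mathrm u}$, and so $M-1\le n_t\le M$.

In round one the mean is zero and group 1 has strictly the largest variance. The entire first batch therefore lies in group 1. On $\{\Delta\ge1\}$ it follows that, for all $T$,

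$$R_T^n\ge1,\qquad R_{Tn}\ge M-1.$$

Every kernel matrix has rank at most $J$, so $\gamma_N\le\frac J2\log(1+N/\nu^2)$. Uniformly over $T\le M/\log^3M$,

$$\beta_T\gamma_N=O(\log^2M),\qquad T/H_T=O(\log^{-3}M),\qquad N\le M^2/\log^3M.$$

The right sides of (2) are thus $o(1)$ and $o(M)$ respectively, and both inequalities fail for large $M$. □

Taking $\theta>\delta$ contradicts the published theorem, and no increase in $C_1$ or $C_3$ repairs it. On these instances, condition (a) holds once $T$ exceeds a constant multiple of $M\log M$. The burn-in in Corollary 2 therefore has the right dependence on $M$ up to logarithmic factors.

### A Continuous Domain

The failure does not depend on ties or on a singular kernel. The next example has neither, and uses the squared-exponential kernel of length scale $0.1$ from the experiments of Gupta et al.

**Proposition 4** *Let $\mathbb X=[0,1]$, $k(x,x')=e^{-50(x-x')^2}$ and $\nu=1$, and let $\mathcal D_0$ be one observation $y$ at $0$. For every sufficiently small $\delta$, and then every sufficiently large $M$, both inequalities (2) fail at $T=1$ with probability greater than $\delta$.*

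**Proof:** The derivative $f'$ is a continuous Gaussian process on $[0,1]$. By Fernique's theorem, $\mathbb E\exp(c\sup|f'|^2)<\infty$ for some $c>0$, so the tail assumption holds. Fix any valid $a,b$.

Put $z=y/\sqrt2\sim\mathcal N(0,1)$ and $\rho(x)=e^{-50x^2}/\sqrt2$. Then

$$\mu_0=z\rho,\qquad \sigma_0=\sqrt{1-\rho^2},\qquad f=z\rho+h,$$

where $h$ is a continuous process independent of $z$. Choose $B$ with $\Pr\{\sup|h|\le B\}\ge\frac12$, and define

$$E=\big\{0.1\sqrt{\beta_1}\le z\le0.2\sqrt{\beta_1},\ \ \sup|h|\le B\big\}.$$

As $\delta\to0$ we have $\beta_1=(2+o(1))\log(1/\delta)$, so

$$\Pr(E)\ge\frac{0.05\sqrt{\beta_1}}{\sqrt{2\pi}}\,e^{-0.02\beta_1}=\delta^{0.04+o(1)}.$$

Fix $\delta$ small enough that $\Pr(E)>\delta$ and $0.05\sqrt{\beta_1}-2B\ge2$. Neither condition involves $M$.

On $E$, the function $U_1=z\rho+\sqrt{\beta_1(1-\rho^2)}$ has its unique maximum where

$$\rho=\frac{z}{\sqrt{z^2+\beta_1}}\in[0.09,0.2].$$

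This value lies strictly between $\rho(1)$ and $\rho(0)$, so $0<x_1^{\mathrm u}<1$. The variance condition in (1) says $x\ge x_1^{\mathrm u}$. Every such $x$ also meets the other condition, because

$$\mu_0(x)+2\sqrt{\beta_2}\,\sigma_0(x)\ge\sqrt{\beta_1}\ge z\ge\max L_1.$$

Hence $\mathbb X_1^+=[x_1^{\mathrm u},1]$. On this interval $\mu_0$ strictly decreases and $\sigma_0$ strictly increases. All its points are therefore Pareto-optimal, and $n_1\ge M-1$. Each batch point $x$ has $\rho(x)\le0.2$, so

$$f(x^*)-f(x)\ge f(0)-f(x)\ge z/2-2B\ge2.$$

Thus $R_1^n\ge2$ and $R_{1n}/n_1\ge2$ on $E$. But (2) would bound both quantities by $\pi^2/6+O(\sqrt{\gamma_{n_1}/n_1})$. This is less than $2$ for large $M$, since $\gamma_N=o(N)$ by the proof of Corollary 2. □

## 6 Conclusion

The regret theorem of Gupta et al. (2018) can fail at early horizons, because a large Pareto-optimal batch may carry little information. Inequality (8) accounts for this and leads to a short proof of corrected bounds at all horizons. For the unchanged algorithm, the published inequalities hold with their original constants once "for all $T$" is replaced by "for all $T\ge T_0$", and the counterexamples show that this restriction cannot be dropped.
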